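# A complexity dichotomy for total weighted completion time in proportionate permutation flow shops with machine speeds and all-or-nothing compression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We minimize total weighted completion time in a permutation flow shop where a processing time is the length of the job divided by the speed of the machine. For every fixed vector of rational speeds, the problem is solvable in $O(n\log n)$ time if the first and last machines are both slowest, and is NP-hard otherwise. Unless FPT = W[1], the same condition decides whether a fully polynomial approximation scheme exists, also when each job may be compressed to length zero at a cost. Two machines give three different answers. The problem without compression is polynomial for equal speeds and strongly NP-hard if the first machine is slower. If the second machine is slower, it is NP-hard but solvable in time quasi-polynomial in the total job length.

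## 1. Introduction

A flow shop is called proportionate when one number, the length of a job, determines all of its processing times. Total completion time is then minimized over permutation schedules by the shortest processing time order, whatever the machine speeds are (Panwalkar and Khan 1976). For equal speeds, Shakhlevich et al. (1998) solved the weighted problem in $O(n^2)$ time.

Choi, Hong and Lee (2007) added controllable processing times to the model with equal speeds and equal weights. They proved that under concave compression costs each job can be taken to be totally compressed or uncompressed, and they solved the resulting 0-1 program in polynomial time. Total compression is the same as job rejection, which Shabtay and Oron (2016) studied in proportionate flow shops. On one machine, the weighted problem with total compression is NP-hard and has a fully polynomial time approximation scheme (FPTAS) (Engels et al. 2003, Janiak et al. 2005). For unequal speeds, Hou and Hoogeveen (2003) studied the makespan on three machines, and Choi, Yoon and Chung (2006) studied total weighted completion time on two. To our knowledge, the complexity of the latter problem has not been determined.

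We determine the speeds for which the tractability found by Shakhlevich et al. and by Choi, Hong and Lee survives arbitrary weights. Call the weighted problem W, and call it WC when all-or-nothing compression is allowed. For permutation schedules and every fixed vector of rational speeds, we prove the following.

| Type | Speeds | Results |
|---|---|---|
| I | First and last machines are slowest | W is solvable in $O(n\log n)$ time. WC is NP-hard, but has a pseudo-polynomial algorithm and an FPTAS. |
| II | Last machine is slowest, first is not | W and WC are NP-hard, with no pseudo-polynomial algorithm or FPTAS unless FPT = W[1]. |
| III | Last machine is not slowest | W and WC are strongly NP-hard. |

If the last machine is the only slowest one, we also solve both problems in time quasi-polynomial in the total job length. Strong NP-hardness is then impossible unless all of NP has quasi-polynomial algorithms.

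Section 2 defines the problems. Sections 3, 4 and 5 treat the three types, and Section 6 summarizes.

## 2. Notations and Problem Definition

**Notations**

- $p_j,\ w_j,\ c_j$ : length, weight and compression cost of job $j$ ;
- $p_\Sigma,\ w_\Sigma,\ p_{\min}$ : total length, total weight and smallest length ;
- $a_i$ : reciprocal speed of machine $i$, so that job $j$ needs time $a_ip_j$ on it ;
- $C_j$ : completion time of job $j$ on the last machine $m$ ;
- $[k]$ : the job in position $k$ of a given sequence ;
- $P_k=\sum_{l\le k}p_{[l]}$ and $M_k=\max_{l\le k}p_{[l]}$ ;
- $P(j),\ M(j)$, and so on : these quantities at the position of job $j$ ;
- $x^+=\max\{x,0\}$.

**Assumptions**

- There are no release dates or preemptions, and all machines use the same job sequence.
- The $a_i$ are positive rationals with $\max_i a_i=1$. Machine $i$ is *slowest* if $a_i=1$. Constants hidden in $O$ and $\Omega$ depend only on $a_1,\dots,a_m$.
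- Lengths and weights are positive integers, and costs are nonnegative integers. Rational data in our reductions are scaled to integers.

**Problem W** Find a sequence minimizing $\sum_j w_jC_j$.

**Problem WC** Find a set $S$ of retained jobs and a sequence of $S$ minimizing
$$\sum_{j\in S}w_jC_j+\sum_{j\notin S}c_j .$$

The jobs outside $S$ are compressed to length zero and finish at time zero. Problem W is the case of WC with prohibitive costs, so hardness of W carries over to WC. A common sequence is no restriction for two machines (Conway et al. 1967) or for equal speeds (Shakhlevich et al. 1998).

For equal speeds and weights, WC is the problem of Choi, Hong and Lee, by their Theorem 3. For unequal weights, all-or-nothing compression is a real restriction. Take two equal machines, two incompressible jobs of length 10 and weight 2, and one job of length 11 and weight 3 that costs 12 per unit of compression. Giving this job length 11, 10 or 0 yields optimal cost 214, 212 or 232. We do not treat partial compression.

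A *path* starts at the cell $(1,1)$ and steps from $(i,l)$ to $(i+1,l)$ or $(i,l+1)$. Its length is the sum of $a_ip_{[l]}$ over its cells.

**Proposition 1** *(see Pinedo 2002)* Job $[k]$ finishes on machine $i$ at the length of a longest path to $(i,k)$.

Let $g_i$ be the position at which a path leaves machine $i$. Collecting terms gives
$$C_{[k]}=a_mP_k+\max_{1\le g_1\le\dots\le g_{m-1}\le k}\ \sum_{i=1}^{m-1}\Big((a_i-a_{i+1})P_{g_i}+a_{i+1}p_{[g_i]}\Big).\tag{1}$$

**Lemma 2** Let $u$ be a slowest machine, and let job $[k]$ finish on it at time $P_k+I_k$.

(a) If $l\le k$ and $p_{[l]}=M_k$, then $I_k=I_l$.

(b) If $a_m=1$, then $C_{[k]}=P_k+I_k+hM_k$, where $h=a_{u+1}+\dots+a_m$.

**Proof** The idle time $I_k$ is nondecreasing in $k$. Within the first $k$ positions, a step to position $l'$ adds at most $p_{[l']}$ to a path, and a step to machine $i$ adds at most $a_iM_k$.

(a) A longest path to $(u,k)$ contains a cell $(i,l)$. Going from there straight to $(u,l)$ and then along machine $u$ attains all these bounds. Hence $I_k\le I_l$.

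(b) Every path to $(m,k)$ contains a cell $(u,l')$, so its length is at most $I_{l'}+P_k+hM_k$. With $l$ as in (a), a longest path through $(u,l)$ and $(m,l)$ has length $I_l+P_k+hM_k$, and $I_l=I_k$. ■

**Lemma 3** In a reduction to W, we may require a given job $J_0$ to be first and omit it from the objective. This increases the numbers only polynomially.

**Proof** Let $K^*$ be the bound on the cost of the other jobs. If $J_0$ is first, it finishes at $p_0\sum_i a_i$. Otherwise it finishes at least $a_1p_{\min}$ later. Choose $w_0>K^*/(a_1p_{\min})$ and use the bound $K^*+w_0p_0\sum_ia_i$. ■

## 3. Solvability of Type I

Here Lemma 2 with $u=1$ gives
$$C_{[k]}=P_k+hM_k,\qquad h=a_2+\dots+a_m.\tag{2}$$
The algorithms of this section use only $h$, so they also work when the machines are part of the input.

### 3.1 Reduction of Problem W to a single machine

**Proposition 4** *(Horn 1972, Adolphson and Hu 1973)* Total weighted completion time on one machine with out-tree precedence constraints can be minimized in $O(n\log n)$ time.

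**Theorem 5** For Type I, Problem W is solvable in $O(n\log n)$ time.

**Proof** For $m=1$ use the ratio rule of Smith (1956). Otherwise let $q_1<q_2<\cdots$ be the distinct lengths, and let $q_0=0$. Create a chain of setup tasks of weight zero, where setup $g$ has length $h(q_g-q_{g-1})$. Let setup $g$ also precede every job of length $q_g$. These constraints form an out-tree.

In a feasible single machine schedule, the $k$th job finishes no earlier than $P_k+hM_k$. Equality holds when each setup is postponed until it is needed. By (2), deleting the setups from an optimal schedule solves W. ■

### 3.2 An optimality condition

The best relative order of two jobs depends on which other jobs are retained, so WC cannot be treated by scanning the jobs in a fixed processing order. We use a decomposition in the manner of Lawler's (1977) theorem on total tardiness. As in the insertion algorithm of Shakhlevich et al. (1998), the job of largest ratio plays the main role.

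**Lemma 6** Let $j\in S$ maximize $p_j/w_j$. In some optimal sequence of $S$, every job after $j$ is longer than $M(j)$.

**Proof** Take an optimal sequence with $j$ as late as possible. Suppose that a later job $i$ has $p_i\le M(j)$. Let $H$ be the set of jobs between $j$ and $i$, let $w(H)$ be its weight, and put $\Delta=C_i-p_i-C_j$.

Moving $i$ to just after $j$ advances $i$ by $\Delta$, delays each job of $H$ by $p_i$, and changes nothing else. By optimality,
$$\Delta\le w(H)\,p_i/w_i\le w(H)\,p_j/w_j .$$
Now move $j$ to just after $i$ instead. This delays $j$ by $\Delta+p_i$, advances each job of $H\cup\{i\}$ by at least $p_j$, and changes nothing else. The cost changes by at most
$$w_j(\Delta+p_i)-p_j\big(w(H)+w_i\big)\le0 .$$
This contradicts the choice of the sequence. ■

### 3.3 Efficient algorithms for Problem WC

Number the jobs so that $p_1\le\dots\le p_n$. Also rank them by nondecreasing $p_j/w_j$, breaking ties arbitrarily. A set is *admissible* if it consists of all jobs with number in some interval and rank at most some value. There are $O(n^3)$ admissible sets.

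We define *plans* for an admissible set $V$ recursively. Each plan describes a schedule of $V$ and has a label $(P,W,K)$. The empty set has one plan, with label $(0,0,0)$. Otherwise let $j$ have the highest rank in $V$. There are two ways to form a plan.

- Compress $j$, take a plan for $V\setminus\{j\}$, and add $c_j$ to its $K$.
- Choose $g\in V$ with $g\ge j$. Concatenate a plan for $V^-=\{i\in V: i\le g,\ i\ne j\}$, the job $j$, and a plan for $V^+=\{i\in V:i>g\}$.

All three smaller sets are admissible. In the second case the label is
$$P=P^-+p_j+P^+,\qquad W=W^-+w_j+W^+,$$
$$K=K^-+K^++(P^-+p_j)(w_j+W^+)+hw_jp_g.\tag{3}$$
Thus $P$ and $W$ are the retained length and weight.

**Lemma 7** The cost of a plan is at most its $K$. For each $S\subseteq V$, some plan retains exactly $S$ and has $K$ equal to the least cost of a schedule of $V$ that retains $S$.

**Proof** We use induction on $|V|$. Compressing $j$ is immediate.

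In a concatenation, each job of $V^+$ is at least as long as $j$ and all jobs of $V^-$. By (2), these earlier jobs delay it by exactly $P^-+p_j$. Also $C_j\le P^-+p_j+hp_g$, with equality if $g$ is retained. This proves the first statement.

For the second, let $j\in S$ and take the sequence of Lemma 6. Let $g$ be the largest number among $j$ and its predecessors. Then $j$ is preceded by $S\cap V^-$ and followed by $S\cap V^+$. The cost is exactly (3), with $K^-$ and $K^+$ the costs of the two parts. Apply the induction hypothesis to both parts. ■

**Theorem 8** For Type I, Problem WC is solvable with $O(n^4w_\Sigma^3)$ arithmetic operations and has an FPTAS. It is NP-hard for every fixed speed vector of this type.

**Proof** *Exact algorithm.* For integers $y,W\ge0$ with $y+W\le w_\Sigma$, let $F(V,y,W)$ be the minimum of $K+yP$ over plans for $V$ of weight $W$, or $\infty$ if there is none. For $V\ne\emptyset$, by (3) it is the smaller of $F(V\setminus\{j\},y,W)+c_j$ and
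$$\min_{g,\,W^+}\Big(F(V^-,y',W-w_j-W^+)+F(V^+,y,W^+)+y'p_j+hw_jp_g\Big),$$
where $y'=y+w_j+W^+$. There are $O(n^3w_\Sigma^2)$ entries, each with $O(nw_\Sigma)$ candidates. By Lemma 7, the optimum is $\min_WF(\{1,\dots,n\},0,W)$.

*FPTAS.* We use the standard trimming of states. Let $0<\varepsilon\le1$ and $\lambda=1+\varepsilon/(4n)$. Divide each coordinate of a label into $\{0\}$ and the intervals $[\lambda^t,\lambda^{t+1})$. Process the admissible sets by increasing size. Form all plans from those already kept, and keep one plan in each cell. The number of cells is polynomial in the input length and $1/\varepsilon$.

We claim that every plan for $V$ is matched by a kept plan whose $P$ and $W$ are at most $\lambda^{|V|}$ times as large, and whose $K$ is at most $\lambda^{2|V|}$ times as large. All terms of (3) are nonnegative, so by induction the factors before trimming are at most $\lambda^{|V|-1}$ and $\lambda^{2|V|-2}$. Trimming costs one more factor $\lambda$, which proves the claim. Since $\lambda^{2n}\le1+\varepsilon$, the kept plan of least $K$ for the whole job set is a $(1+\varepsilon)$-approximation.

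*Hardness.* The case $m=1$ is NP-hard (Engels et al. 2003). Given such an instance, add a job of length $p_0=\max_jp_j$, with weight and cost so large that it is retained and first. By (2), each other retained job finishes $(1+h)p_0$ later than in the single machine instance. Raise each $c_j$ by $(1+h)p_0w_j$. The two objectives then differ by a constant. ■

In particular, WC is polynomial for Type I whenever the weights are polynomially bounded.

## 4. Complexity of Type II

Let $u\ge2$ be the first slowest machine, and take $I_k$ and $h$ from Lemma 2.

### 4.1 Idle time acts as a release date

Put
$$\alpha=\min_{i<u}\frac{1-a_i}{a_{i+1}+\dots+a_u}\in(0,1),\qquad E_k=p_{[k]}-p_{[1]}-\alpha(P_k-P_1).$$

**Lemma 9** We have $I_k-I_1\ge E_k^+$. If $E_k\le0$ for all $k$, then $I_k=I_1$ for all $k$.

**Proof** By (1) for the first $u$ machines,
$$I_k-I_1=\max_{g}\sum_{i<u}\Big((a_i-a_{i+1})(P_{g_i}-P_1)+a_{i+1}(p_{[g_i]}-p_{[1]})\Big).$$
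Let $s$ attain the minimum defining $\alpha$. Taking $g_i=1$ for $i<s$ and $g_i=k$ for $i\ge s$ gives the value $(a_{s+1}+\dots+a_u)E_k$. The factor is at least 1 and $I_k\ge I_1$, so the first statement follows.

If all $E_k\le0$, each sum is at most $\sum_{i<u}(a_i-a_{i+1}+\alpha a_{i+1})(P_{g_i}-P_1)$. The second factors are nonnegative and nondecreasing in $i$. The suffix sums of the first factors are $a_i-1+\alpha(a_{i+1}+\dots+a_u)\le0$. Summation by parts shows that the sum is nonpositive. ■

### 4.2 Reduction from bin packing

**Exact Bin Packing** Given positive integers with sum $rB$, can they be split into $r$ sets of sum $B$?

**Proposition 10** Exact Bin Packing is NP-complete for $r=2$ *(Garey and Johnson 1979)*. With numbers in unary, it is W[1]-hard for the parameter $r$ *(Jansen et al. 2013)*.

The exact form follows from ordinary unary bin packing by adding unit items. We use separator jobs, as in the reductions for release dates of Lenstra et al. (1977).

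**Theorem 11** For every fixed speed vector of Type II, Problem W is NP-hard. It has no pseudo-polynomial algorithm and no FPTAS unless FPT = W[1].

**Proof** Put $q_0=2rB/\alpha$. For $g=1,\dots,r$ put
$$q_g=\frac{q_{g-1}+\alpha B}{1-\alpha},\qquad d_g=h(q_g-q_{g-1}),\qquad y_g=q_1+\dots+q_g+gB .$$
Then $q_0<q_1<\dots<q_r$ and $q_g-q_0=\alpha y_g$. The jobs are as follows.

- $J_0$ has length $q_0$ and is required to be first (Lemma 3).
- The separator $J_g$ has length $q_g$ and weight $q_g+d_g+1$.
- Each given integer yields an item job with that length and that weight.

Let $T_j=P(j)-q_0+h(M(j)-q_0)$. By Lemma 2, the objective is a constant plus
$$K=\sum_{j\ne J_0}w_j\big(T_j+I(j)-I_1\big).$$

**Claim** There is a number $Z$, independent of the sequence, with $\sum_{j\ne J_0}p_jT_j+\sum_gd_gT_{J_g}\ge Z$. Equality holds if the separators appear in the order $J_1,\dots,J_r$.

**Proof of Claim** Run the jobs after $J_0$ on one machine. Insert a setup of length $d_g$ just before the first job of length at least $q_g$. Then job $j$ finishes at $T_j$.

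For tasks of lengths $t_1,t_2,\dots$, the sum of length times completion time is $\frac12\big((\sum t_i)^2+\sum t_i^2\big)$ in every order. Let $Z$ be this value for the jobs and setups, plus $\sum_gd_gq_g$. The claim follows because $J_g$ finishes at least $q_g$ after its setup, and exactly $q_g$ after it when the separators are in order. ■

Let $x_g=P(J_g)-q_0$. We have $T_{J_g}\ge x_g+h(q_g-q_0)$. Lemma 9 gives $I(J_g)-I_1\ge\alpha(y_g-x_g)^+$, and the weight of $J_g$ is at least $2/\alpha$. Since $x+2(y-x)^+=y+|x-y|$, we obtain
$$K\ge K^*+\sum_g|x_g-y_g|,\qquad K^*=Z+\sum_g\big(y_g+h(q_g-q_0)\big).$$

If $K\le K^*$, then $x_g=y_g$ for all $g$. So the separators are in order, and the items between $J_{g-1}$ and $J_g$ have sum $B$.

Conversely, given a packing, put the $g$th set between $J_{g-1}$ and $J_g$. Then $E_k=0$ at the separators, and $E_k<0$ at the items because they are shorter than $q_0$. By Lemma 9 there is no further idle time, so $K=K^*$.

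After scaling, all numbers are integers of size at most $2^{O(r)}B^{O(1)}$. Taking $r=2$ proves NP-hardness. A pseudo-polynomial algorithm would solve unary Exact Bin Packing in time $2^{O(r)}B^{O(1)}$, giving FPT = W[1]. Objective values are multiples of a fixed rational and are polynomially bounded in the data, so an FPTAS would give a pseudo-polynomial algorithm. ■

### 4.3 An algorithm when the last machine is the only slowest one

Assume now that $u=m$, so that $C_{[k]}=P_k+I_k$. Let $\mu$ be the smallest positive difference between two of the $a_i$, divided by $m$. Call position $k$ *large* if $p_{[k]}>\mu P_k$. Position 1 is large.

**Lemma 12** The maximum in (1) is attained with all $g_i$ large.

**Proof** Take a maximizer with least $\sum_ig_i$, and put $g_0=1$. Consider a maximal block $g_s=\dots=g_t=g$ with $g>1$. It contributes $(a_s-a_{t+1})P_g+Ap_{[g]}$, where $A=a_{s+1}+\dots+a_{t+1}\le m$. Lowering the block to $g'=g_{s-1}$ must strictly decrease the sum. Thus
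$$A\,(p_{[g]}-p_{[g']})>(a_{t+1}-a_s)(P_g-P_{g'}).\tag{4}$$

We show by backward induction that $a_{t+1}>a_s$ for every such block. For the last block this holds because $t+1=m$. Suppose that it holds for the next block, which has value $g''$. Then (4) for that block gives $p_{[g'']}>p_{[g]}$. If $a_s\ge a_{t+1}$, raising the present block to $g''$ would strictly increase the sum, which is impossible.

Now (4) gives $p_{[g]}-p_{[g']}>\mu(P_g-P_{g'})$. Hence $g$ is large whenever $g'$ is, and forward induction finishes the proof. ■

In any sequence, mark the first job. Then mark each job whose length exceeds $\mu P_l$, where $l$ is the latest marked position before it. Every large position is marked. The value of $P$ grows by a factor of more than $1+\mu$ from one marked job to the next, so at most $\nu=1+\lfloor\log_{1+\mu}p_\Sigma\rfloor$ jobs are marked. The *gap* of a marked job consists of the unmarked jobs that follow it before the next marked job.

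**Algorithm GAP**

*Step 1 :* Enumerate all ordered lists of at most $\nu$ jobs $j$, together with values $P(j)\le p_\Sigma$. For each list do Steps 2 and 3.

*Step 2 :* Compute $I(j)$ for each listed job from (1), using listed jobs only. Compute the load that each gap except the last must have. Discard the list if its values of $P$ are inconsistent.

*Step 3 :* Scan the other jobs by nondecreasing $p_i/w_i$. Either compress job $i$, or append it to the gap of a listed job $j$ with $p_i\le\mu P(j)$, at cost $w_i(P(i)+I(j))$. By dynamic programming over the vector of gap loads, find the cheapest choices that give the required loads.

*Step 4 :* Return the best schedule found, or compress all jobs if that is cheaper.

**Theorem 13** If the last machine is the only slowest one, Algorithm GAP solves WC with $p_\Sigma^{O(\log p_\Sigma)}$ arithmetic operations.

**Proof** Fix a list and an assignment to gaps allowed by Step 3. Whatever the order inside the gaps, all large positions are held by listed jobs. By Lemma 12, the idle time throughout the gap of $j$ is the value $I(j)$ of Step 2. So the computed costs are correct, and Smith's rule is optimal inside each gap.

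The marked jobs of an optimal schedule form one of the lists, and its gaps form an allowed assignment. Hence the output is optimal. There are $(np_\Sigma)^{O(\nu)}$ lists and at most $(p_\Sigma+1)^\nu$ load vectors, and $n\le p_\Sigma$. ■

## 5. Strong NP-hardness of Type III

The separators of Section 4 grow exponentially, so that reduction cannot prove strong NP-hardness. In Type III, job lengths may fall by a certain factor $\beta$ per step without causing any waiting after the slowest machines. We force many falls at this critical rate, all within a bounded range of lengths.

### 5.1 Waiting after the last slowest machine

Let $v<m$ be the last slowest machine. For $i\ge v$ put $S_i=a_{v+1}+\dots+a_i$, with $S_v=0$. Define
$$\gamma=\max_{i>v}\frac{S_i}{1-a_i},\qquad \beta=\frac{\gamma}{1+\gamma},\qquad e_i=1-a_i-\frac{S_i}{\gamma}\ge0 .$$
Let $\tau$ be the last index attaining the maximum, and let $\kappa=S_\tau/\gamma>0$. Then $e_v=e_\tau=0$, and $e_i>0$ for $i>\tau$.

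For a sequence, put $z_k=P_k+\gamma p_{[k]}$ and $\delta_k=\max_{l\le k}z_l-z_k$. Note that
$$z_k-z_{k-1}=(1+\gamma)\big(p_{[k]}-\beta p_{[k-1]}\big).\tag{5}$$

**Lemma 14** There is a constant $\theta>0$ with the following property. If the first job is a longest one, then
$$C_{[k]}=(a_1+\dots+a_{v-1})p_{[1]}+P_k+S_mp_{[k]}+D_k ,$$
where $D_k\ge\kappa\delta_k$, with equality whenever $\delta_k\le\theta p_{\min}$.

**Proof** By Lemma 2(a), job $[l]$ leaves machine $v$ at time $(a_1+\dots+a_{v-1})p_{[1]}+P_l$. So, up to this common shift, (1) applies to the machines $v,\dots,m$. The choice $g_v=\dots=g_{m-1}=k$ has value $P_k+S_mp_{[k]}$.

Subtract this value and substitute $p_{[l]}=(z_l-P_l)/\gamma$. The coefficient of $P_{g_i}-P_k$ becomes $e_{i+1}-e_i$. With $g_m=k$, summation by parts gives
$$D_k=\max_{g_v\le\dots\le g_m=k}\ \sum_{i=v+1}^m\Big(\frac{a_i}{\gamma}(z_{g_{i-1}}-z_k)-e_i(P_{g_i}-P_{g_{i-1}})\Big).$$

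If $g_\tau=k$, the terms with $i>\tau$ vanish and the sum is at most $\kappa\delta_k$. This bound is attained when $g_v=\dots=g_{\tau-1}$ is a position $l\le k$ maximizing $z_l$.

If $g_\tau<k$, then $g_i>g_{i-1}$ for some $i>\tau$, and the sum is at most $S_m\delta_k/\gamma-e_ip_{\min}$. This is nonpositive when $\delta_k\le\theta p_{\min}$ for $\theta=\gamma\min_{i>\tau}e_i/S_m$. If $\tau=m$, this case does not occur and we take $\theta=1$. ■

### 5.2 Reduction from numerical matching

**Numerical Matching with Target Sums** Given positive integers $\xi_1,\dots,\xi_r$, $\zeta_1,\dots,\zeta_r$ and $t_1,\dots,t_r$, can the $\xi$'s and $\zeta$'s be matched into $r$ pairs so that the $g$th pair has sum $t_g$?

**Proposition 15** *(Garey and Johnson 1979, problem SP17)* This problem is strongly NP-complete.

**Theorem 16** For every fixed speed vector of Type III, Problem W is strongly NP-hard.

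**Proof** We may assume $\sum\xi_i+\sum\zeta_i=\sum t_g$. Let $Q$ be the maximum of $r$, the given integers, and a sufficiently large integer constant. Put
$$R=4Q^4,\qquad \eta=Q^{-13},\qquad L=Q^{16}.$$
We create the following jobs, for $g,i=1,\dots,r$.

| Jobs | Number | Level | Length $p_j$ | Priority $\rho_j$ |
|---|---|---|---|---|
| $J_0$ | 1 | 0 | $L$ | none |
| group $G_{2g-1}$ | $R$ | 0 | $L$ | $2r-2g+2$ |
| $X_i$ | 1 | 1 | $\beta L-\xi_i$ | 0 |
| $Y_i$ | 1 | 2 | $\beta^2L-\zeta_i$ | 0 |
| group $G_{2g}$ | $R$ | 3 | $\beta^3L+t_g/(1+\gamma)$ | $2r-2g+1$ |

Priorities strictly decrease along $G_1,\dots,G_{2r}$. A job of level $\ell$ has *nominal length* $\bar p_j=\beta^\ell L$. Job $J_0$ is a longest job and is required to be first (Lemma 3). Each of the other $O(Q^5)$ jobs has weight
$$w_j=p_j+\eta\rho_j\bar p_j=\bar p_j+O(Q^4).$$
Sums over $j$ below omit $J_0$.

The sum $\sum_jp_jP(j)$ does not depend on the sequence. By Lemma 14, the objective is therefore a computable constant plus
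$$K=\eta\sum_j\rho_j\bar p_jP(j)+\Psi,\qquad \Psi=\sum_jw_jD(j)\ge0 .$$
Let $\Phi$ be the sum $\sum_j\rho_j\bar p_jP(j)$ with each $P(j)$ computed from nominal lengths. This replacement changes each $P(j)$ by $O(Q^6)$, and so changes the sum by $O(Q^{12}L)$. Thus
$$K=\eta\Phi+\Psi+O(L/Q),\qquad 0\le\Phi=O(Q^{11}L^2).\tag{6}$$

Call a sequence *regular* if it has the form
$$J_0,\ G_1,\ X,\ Y,\ G_2,\ \ G_3,\ X,\ Y,\ G_4,\ \ \dots,\ \ G_{2r-1},\ X,\ Y,\ G_{2r},$$
where each $X$ and $Y$ is one job of that kind. All regular sequences have the same value $\Phi_0$ of $\Phi$. Each defines a matching, and every matching arises in this way. Write $(\xi^{(g)},\zeta^{(g)})$ for the $g$th pair, and put
$$\Psi_0=\kappa L\Big(\big(\beta(1+\gamma)+\beta^2\big)\sum_i\xi_i+\beta^2(1+\gamma)\sum_i\zeta_i\Big),\qquad K^*=\eta\Phi_0+\Psi_0+\tfrac12\kappa\beta^3L .$$

**Claim 1** A regular sequence has $K\le K^*$ if and only if its matching meets all targets.

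**Proof of Claim 1** By (5), $z$ rises by $\Omega(L)$ at each step where the nominal length does not fall. Compared with its value at the last job of $G_{2g-1}$, its values at the next three jobs are lower by
$$(1+\gamma)\xi^{(g)},\qquad \xi^{(g)}+(1+\gamma)\zeta^{(g)},\qquad \xi^{(g)}+\zeta^{(g)}-t_g .$$
These amounts are $O(Q)$. Hence their positive parts are the values of $\delta$ at these three jobs, and $\delta=0$ at all other jobs. Lemma 14 gives $D=\kappa\delta$ throughout.

Replacing $w_j$ by $\bar p_j$ changes $\Psi$ by $O(Q^6)$. With (6) we get
$$K=\eta\Phi_0+\Psi_0+\kappa\beta^3L\sum_g\big(\xi^{(g)}+\zeta^{(g)}-t_g\big)^++O(L/Q).$$
The integers $\xi^{(g)}+\zeta^{(g)}-t_g$ add up to zero. So the last sum is zero if all targets are met, and at least one otherwise. ■

It remains to show that every sequence with $K\le K^*$ is regular. Fix such a sequence. Since $\Psi_0=O(Q^2L)$, (6) gives $\eta\Phi+\Psi\le\eta\Phi_0+O(Q^2L)$. Hence
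$$\Psi=O(L^2/Q^2),\qquad \Phi\le\Phi_0+O(L^2/Q).\tag{7}$$

**Claim 2** From one job to the next, the level increases by at most one.

**Proof of Claim 2** If it increases by more at position $k$, then (5) gives $\delta_k\ge z_{k-1}-z_k=\Omega(L)$. Then $\Psi=\Omega(L^2)$ by Lemma 14, contrary to (7). ■

**Claim 3** The sequence is regular.

**Proof of Claim 3** An *inversion* is a pair consisting of a job of $G_s$ and an earlier job of $G_{s'}$ with $s<s'$. Let $N$ be the number of inversions. Let $\Lambda$ be the part of $\Phi$ caused by the lengths of the $X$ and $Y$ jobs:
$$\Lambda=\sum_{i\text{ of level 1 or 2}}\bar p_i\sum_{j\text{ after }i}\rho_j\bar p_j\ \ge0 .$$
In a regular sequence its value is $\Lambda_0=O(Q^3RL^2)$.

Two group jobs, $i$ before $j$, contribute $\rho_j\bar p_i\bar p_j$ to $\Phi$. Compared with a regular sequence, this is unchanged unless they form an inversion, in which case it is larger by at least $\beta^6L^2$. Therefore
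$$\Phi-\Phi_0\ge\beta^6L^2N+\Lambda-\Lambda_0.\tag{8}$$
By (7) and (8), $N=O(Q^3R)$, so $N<R^2/16$.

The *core* of a group is what remains after deleting its first $R/4$ and last $R/4$ jobs in the sequence. An inversion between two core jobs would force at least $R^2/16$ inversions. So the cores appear one after another in the order of the groups.

A *descent* is a level 0 job followed by a level 3 job with only $X$ and $Y$ jobs between them. By Claim 2, each descent encloses an $X$ job and a $Y$ job, so there are at most $r$ descents. For each $g$, there is a descent in the stretch from the last core job of $G_{2g-1}$ to the first core job of $G_{2g}$. These are therefore all the descents. Each encloses exactly one $X$ job followed by one $Y$ job, which we call the $g$th pair.

Call a group job *misplaced* if, for some $g$, it lies in $G_1\cup\dots\cup G_{2g-1}$ and follows the $g$th pair, or lies in $G_{2g}\cup\dots\cup G_{2r}$ and precedes that pair. We show that a misplaced job forms inversions with a whole core. Suppose that it follows the pair. The other case is symmetric.

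- If it lies in $G_s$ with $s<2g-1$, it follows the core of $G_{2g-1}$.
- If it lies in $G_{2g-1}$, it follows the core of $G_{2g}$. Otherwise there would be an additional descent between it and the end of that core.

Let $U$ be the number of misplaced jobs. Each is in at least $R/2$ inversions, so $U\le4N/R$. Each changes $\Lambda$ from its regular value by $O(Q^2L^2)$. Now (8) gives
$$\Phi-\Phi_0\ge NL^2\big(\beta^6-O(Q^2/R)\big)\ge\tfrac12\beta^6L^2N .$$
By (7), $N=0$. The groups are thus in order, and the pairs lie in the descents. So the sequence is regular. ■

By Claims 1 and 3, some sequence has $K\le K^*$ if and only if the matching instance has a solution. After scaling, all numbers and the number of jobs are polynomial in $Q$. ■

## 6. Summary

For permutation schedules and fixed rational speeds, total weighted completion time can be minimized in polynomial time exactly when the first and last machines are both slowest, unless P = NP. With or without all-or-nothing compression, the same condition characterizes the existence of an FPTAS and of a pseudo-polynomial algorithm, unless FPT = W[1].

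Theorems 13 and 16 also separate the two kinds of hard speed vectors when there is a single slowest machine. This completes the classification for two machines, where a common sequence is no restriction. We have not decided strong NP-hardness for Type II vectors in which an interior machine ties with the last one. Theorem 11 applies to them, but Theorem 13 does not.
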